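# Breakdown without groups: the exact price of stability, with applications to scale-shape models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-trivial upper bounds for the breakdown point are usually derived from equivariance, and Davies and Gather (2005) asked whether they can be obtained without it. We derive them from a different requirement, *$b$-stability*: raising observations by at most $r$ must not lower the estimate by more than $br$. For every model of continuous distributions on the line and every real parameter, we determine the highest limiting expected breakdown point of consistent $b$-stable estimators. For monotone estimators ($b=0$) this yields the bound $1/2$ without any group. In smooth models we also find the information bound for $b$-stable estimators, and under a compatibility condition one estimator attains both bounds at all parameter values.

For the log-quantile of a generalized Pareto distribution at level $1-q$, the optimal upward breakdown point is $q^{1/(1+b)}$. The same quantity governs the optimal variance and the range of consistent extrapolation. In particular, as $q\to0$, the best monotone estimator still has $2/e$ times the variance of the empirical quantile.

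## 1 Introduction

The capital a bank holds against operational risk, *OpVar*, is a very high quantile of its annual loss. It is usually obtained by fitting a scale-shape model, such as the generalized Pareto distribution (GPD), and extrapolating. To compare robust procedures for this task, Ruckdeschel and Horbenko (2012) introduced the *expected finite sample breakdown point* (EFSBP). This is the ideal-model expectation of the finite sample breakdown point (FSBP) of Donoho and Huber (1983).

Such a comparison needs a benchmark, and the classical benchmarks come from groups. Since the shape parameter has no group, Ruckdeschel and Horbenko conjecture that defective shape estimators with breakdown points near $1$ exist. They also record a referee's remark that estimators built from two very low quantiles resist explosion extremely well but are highly unstable. We show that this conflict affects every consistent estimator, and we determine it exactly.

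We call an estimator *$b$-stable* if raising observations by at most $r$ lowers it by at most $br$. For log-losses and log-capital, this says that raising losses by at most one percent lowers the capital by at most about $b$ percent. Monotone estimators are $0$-stable, and every estimator that is Lipschitz with respect to rounding errors is stable. We find the optimal breakdown point and the optimal asymptotic variance under $b$-stability, and show that they are attained together. For the GPD quantile at level $1-q$, the optimal upward breakdown point is
$$q^{1/(1+b)},$$
and the optimal variance is of order $q^{-1/(1+b)}$. Consistent extrapolation is possible exactly for return periods $o(n^{1+b})$. For the shape itself, the optimal breakdown point is $e^{-1/b}$.

This answers a question of Davies and Gather (2005). In their rejoinder (Sections 9–11) they pose the challenge "to obtain the factor of 1/2 or even some other factor without an equivariance structure". They also state a "meta claim of no nontrivial theory of breakdown without groups", and explain why consistency alone cannot replace equivariance. Indeed, the bounds that follow from consistency (Donoho and Liu 1988; He and Simpson 1993) measure the distance to the boundary of the model, which is $1$ for the GPD problems above. Later work uses finite groups (Davies and Gather 2006) or studies given estimators at finite thresholds (Ke and Avella Medina 2026).

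Monotonicity has been studied together with equivariance by Bassett (1991), and Rousseeuw (2005) points out the Lipschitz property of the median. In risk measurement, Opdyke and Cavallo (2012) report that small losses can drive fitted capital upwards. Aichele et al. (2025) make monotonicity an axiom for risk estimators and note that parametric plug-in rules can violate it. Other sensitivity constraints are treated by García Trillos et al. (2025), for infinitesimal Gaussian noise, and by Iverson et al. (2026), for the Gaussian mean.

Section 2 introduces the models and the notion of stability. Section 3 gives the optimal breakdown point and Section 4 the optimal variance. Section 5 evaluates both in scale-shape models and solves a finite sample version of the problem. All proofs are in Appendix A.

## 2 Model Setting

A *model* is a family $\{P_\theta:\theta\in\Theta\}$ of distributions on $\mathbb R$ with continuous c.d.f.s $F_\theta$ and quantile functions $Q_\theta$. The *target* is a map $\tau:\Theta\to\mathbb R$. An *estimator* $T=(T_n)$ is a sequence of universally measurable maps $\mathbb R^n\to\mathbb R$. It is *consistent* if $T_n\to\tau(\theta)$ in $P_\theta^n$-probability for each $\theta$.

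Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the supremum norm, and $d_H(x,z)=\#\{i:x_i\ne z_i\}$. We use the conventions $0\cdot\infty=0$ and $0^0=1$.

### 2.1 Scale-Shape Families on the Logarithmic Axis

In our examples the observations are logarithms of losses with scale $\beta>0$ and shape $\xi>0$. Thus $\theta=(\beta,\xi)$ and $Q_\theta=\log\beta+Q_\xi$. Each family has a spread parameter $\sigma$ such that $Q_\xi/\sigma$ converges to a quantile function $G$ as $\sigma\to\infty$. With $s=-\log(1-u)$, these are as follows.

| Family | $Q_\xi(u)$ | $\sigma$ | $G(u)$ |
|---|---|---|---|
| GPD | $\log\big((e^{\xi s}-1)/\xi\big)$ | $\xi$ | $s$ |
| Fréchet | $-\xi\log(-\log u)$ | $\xi$ | $-\log(-\log u)$ |
| Weibull | $\xi^{-1}\log s$ | $1/\xi$ | $\log s$ |
| Gamma | not explicit | $1/\xi$ | $\log u$ |
| Lognormal | $\xi\,\Phi^{-1}(u)$ | $\xi$ | $\Phi^{-1}(u)$ |

**Targets.** We consider targets $\tau=\kappa\log\beta+t(\xi)$ with $t(\xi)/\sigma\to\zeta$ as $\sigma\to\infty$.

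- *Log-quantile* at level $1-q$. Here $\kappa=1$ and $\zeta=G(1-q)$.
- *Log-OpVar*, where OpVar is the $\alpha$-quantile of the sum of a Poisson($\lambda$) number of losses and $e^{-\lambda}<\alpha<1$. Here $\kappa=1$ and $\zeta=G(1-q)$ with $q=\lambda^{-1}\log(1/\alpha)$.
- *Log-mean.* Here $\kappa=1$, with $\zeta=0$ for the Gamma family and $\zeta=\infty$ for the Weibull and lognormal families.
- *GPD shape* $\xi$. Here $\kappa=0$ and $\zeta=1$.

### 2.2 Stable Estimators

**Definition 2.1.** Let $0\le b<\infty$. An estimator is *$b$-stable* if, for all $n$,
$$T_n(z)\ge T_n(y)-b\|z-y\|\qquad\text{whenever } y\le z. \tag{2.1}$$

The following facts are immediate.

- Suprema and infima of $b$-stable maps are $b$-stable, with values $\pm\infty$ allowed.
- A $b$-stable function of order statistics is $b$-stable.
- An affine map with coefficients $w_j$ is $b$-stable iff its negative weights satisfy $\sum_j w_j^-\le b$.
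- If $T_n$ is $b$-stable, so is its reflection $y\mapsto -T_n(-y)$.

For example, sample quantiles and trimmed means are $0$-stable, and the estimator of Hill (1975) is $1$-stable.

**Stability and rounding errors.** A map that is $L$-Lipschitz for $\|\cdot\|$ is $L$-stable. Call $T_n$ *equivariant* if $T_n(y+c)=T_n(y)+c$ for all constants $c$; this is scale-equivariance for the losses. For such maps,
$$T_n\text{ is $b$-stable}\iff T_n\text{ is $(1+2b)$-Lipschitz}. \tag{2.2}$$
For "$\Rightarrow$", apply (2.1) to $y\le z+\|z-y\|$. For "$\Leftarrow$", compare $z\ge y$ with $y+\|z-y\|/2$. Equivariance is not assumed below unless stated.

## 3 Global Robustness: Breakdown without Equivariance

**Definition 3.1.** For a threshold $K$, let
$$\varepsilon_n^+(T;x,K)=\frac1n\max\{m\le n:\ T_n(z)\le K\text{ whenever }d_H(x,z)\le m\},$$
with $\max\emptyset=0$. The *limiting upward EFSBP* is
$$\bar\varepsilon^+(T,\theta)=\lim_{K\to\infty}\limsup_{n\to\infty}\mathrm E_\theta\,\varepsilon_n^+(T;X,K),$$
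with outer expectation if necessary. The downward value $\bar\varepsilon^-$ is defined with $T_n(z)\ge-K$. The smaller of the two is the *breakdown point* of $T$.

As in Hampel (1968), the threshold is fixed before $n$ grows. Otherwise truncation at $\pm n$ would give any estimator the value $1$. The EFSBP at fixed $n$, without threshold, is treated in Section 5.2.

For $\eta\in\Theta$ and $r\ge0$, put
$$d_\theta(\eta,r)=\sup_{t\in\mathbb R}\big\{F_\theta(t)-P_\eta([-r,t])\big\},$$
and, with $\inf\emptyset=1$,
$$\varepsilon_b^+(\theta)=\lim_{K\to\infty}\ \inf\{d_\theta(\eta,r):\ \tau(\eta)-br\ge K\}. \tag{3.1}$$
Let $\varepsilon_b^-(\theta)$ be the same quantity for the reflected model and the target $-\tau$.

**Theorem 3.2 (Optimal breakdown point).** *Consider any model, any target and any $b\ge0$.*

(a) *Every consistent $b$-stable estimator satisfies $\bar\varepsilon^\pm(T,\theta)\le\varepsilon_b^\pm(\theta)$ for all $\theta$.*

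(b) *Let $S$ be a consistent, Borel measurable, $b$-stable estimator. Then there is a $b$-stable $T$ such that, for all $\theta$,*
$$P_\theta^n(T_n=S_n)\to1,\qquad \bar\varepsilon^+(T,\theta)=\varepsilon_b^+(\theta),\qquad \bar\varepsilon^-(T,\theta)=\varepsilon_b^-(\theta).$$
*This remains true with $\liminf$ in Definition 3.1.*

So (3.1) is the exact optimum, and reaching it costs nothing asymptotically in the ideal model. Stability takes over the role of the group: it links the values of $T_n$ at samples that have no observation in common.

**Corollary 3.3 (The factor 1/2).** *Suppose the model contains sequences $\eta_j^+$ and $\eta_j^-$ with $\tau(\eta_j^\pm)\to\pm\infty$ and $F_{\eta_j^\pm}(t)\to p$ for all $t$. Then every consistent monotone estimator has $\bar\varepsilon^+\le1-p$ and $\bar\varepsilon^-\le p$. In particular, its breakdown point is at most $1/2$.*

This applies with $p=1/2$ to a normal mean with unknown variance. It also applies to any curved family $N(\theta,\sigma(\theta)^2)$ with $\sigma(\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$, where even the model need not be invariant. In both cases the median attains the bound.

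**Remark 3.4.** Suppose the model is shift-invariant, and $\tau$ and $S$ are equivariant. Then $T$ can be chosen equivariant, with breakdown point $\min\{1/2,\varepsilon_b^+,\varepsilon_b^-\}$. Below $1/2$, equivariance therefore has no further cost.

## 4 Efficiency of Stable Estimators

In this section the model is *smooth*. By this we mean that $\Theta\subset\mathbb R^p$ is open, that $\tau$ and $(\theta,y)\mapsto F_\theta(y)$ are infinitely differentiable, that the densities $f_\theta$ are positive on $\mathbb R$, and that the model is $L_2$-differentiable with score $\Lambda_\theta$. The families of Section 2.1 are smooth.

For $\psi$ locally of bounded variation, let $d\psi^-$ be the negative part of its Stieltjes measure. Define
$$V_b(\theta)=\inf\Big\{\mathrm E_\theta\psi^2:\ \mathrm E_\theta\psi=0,\ \ \mathrm E_\theta\psi\Lambda_\theta=\nabla\tau(\theta),\ \ \int f_\theta\,d\psi^-\le b\Big\}, \tag{4.1}$$
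where $\psi\in L_2(P_\theta)$ and $\inf\emptyset=\infty$. Without the last constraint this is the Cramér–Rao bound. Hampel's (1968) problem bounds the size of the influence function, whereas (4.1) bounds its average descent.

Call $T$ *asymptotically median unbiased at $\theta$* if, for all $h\in\mathbb R^p$ and $\delta>0$, and with $\theta_n=\theta+h/\sqrt n$,
$$\liminf_n P_{\theta_n}^n\big(\pm\sqrt n\,(T_n-\tau(\theta_n))\le\delta\big)\ge1/2\qquad\text{for both signs}.$$
This includes all regular estimators with a centered normal limit.

**Theorem 4.1 (Information bound).** *Let $\nabla\tau(\theta)\ne0$, and let $T$ be $b$-stable and asymptotically median unbiased at $\theta$. Then, for all $t>0$ and both signs,*
$$\liminf_n P_\theta^n\big(\pm\sqrt n\,(T_n-\tau(\theta))>t\big)\ge\Phi\big(-t/\sqrt{V_b(\theta)}\big).$$

The usual one-step construction does not show that this bound is attained, because plugging an initial estimate into the optimal $\psi$ can destroy stability. We use a different construction, under two compatibility conditions. Write $v_\theta(u)=\nabla_\theta Q_\theta(u)$.

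**(C1)** If $\eta\ne\theta$ and $Q_\eta\le Q_\theta$, then $\tau(\eta)<\tau(\theta)+b\|Q_\theta-Q_\eta\|$.

**(C2)** If $h\ne0$ and $h\cdot v_\theta\ge0$, then $h\cdot\nabla\tau(\theta)+b\|h\cdot v_\theta\|>0$.

They say that the target itself is strictly $b$-stable on the model. Condition (C1) with "$\le$" is necessary for any consistent $b$-stable estimator to exist, as the quantile coupling shows.

**Theorem 4.2 (Simultaneous attainment).** *Assume* (C1) *and* (C2) *throughout $\Theta$. Then $V_b<\infty$, and there is one $b$-stable estimator $T$ such that, for all $\theta$ and $h$,*
$$\sqrt n\,(T_n-\tau(\theta_n))\Rightarrow N(0,V_b(\theta))\quad\text{under }P^n_{\theta_n},\ \ \theta_n=\theta+h/\sqrt n,$$
*and $\bar\varepsilon^\pm(T,\theta)=\varepsilon_b^\pm(\theta)$.*

**The conditions in our examples.** For a quantile target and $b>0$, both conditions hold whenever $\theta\mapsto Q_\theta$ and $h\mapsto h\cdot v_\theta$ are injective.

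For the four explicit families of Section 2.1 they also hold at $b=0$. There, $Q_\theta-Q_\eta$ and $h\cdot v_\theta$ are either non-zero constants or strictly monotone in $u$. So if they are non-negative on $(0,1)$, they are positive.

For the GPD shape they hold for $b>0$, since these functions are unbounded whenever the shape changes.

## 5 Calculation of the Optimal (E)FSBP and Variance in Scale-Shape Models

### 5.1 Limiting Breakdown Points

**Proposition 5.1.** *For the families and targets of Section 2.1 with $\kappa+b>0$, consistent Borel $b$-stable estimators exist. At every $\theta$,*
$$\varepsilon_b^+=1-\sup\{u_2-u_1:\ (\kappa+b)G(u_2)-bG(u_1)<\zeta\}, \tag{5.1}$$
$$\varepsilon_b^-=1-\sup\{u_2-u_1:\ (\kappa+b)G(u_1)-bG(u_2)>\zeta\},$$
*where $0<u_1<u_2<1$ and $\sup\emptyset=0$. With $c_b=b^b/(1+b)^{1+b}$, this gives in particular:*

| Family and target | $\varepsilon_b^+$ | $\varepsilon_b^-$ |
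|---|---|---|
| GPD, quantile or OpVar | $q^{1/(1+b)}$ | $1-qc_b$ |
| GPD, shape | $e^{-1/b}$ | $1$ |
| Gamma, quantile or OpVar | $1-(1-q)c_b$ | $(1-q)^{1/(1+b)}$ |
| Gamma, mean | $1-c_b$ | $1$ |
| Weibull or lognormal, mean | $0$ | $1$ |
| Any family, quantile or OpVar, $b=0$ | $q$ | $1-q$ |

Shape estimators with breakdown point close to $1$ thus exist, in line with the conjecture of Ruckdeschel and Horbenko (2012), but only as $b\to\infty$. An estimator as stable as Hill's has breakdown point at most $1/e$. Breakdown here means divergence to $\pm\infty$; an estimate $\xi\le0$ is not counted as breakdown.

The rows for the mean concern the problem of Marazzi and Ruffieux (1999). A consistent estimator of a Weibull or lognormal mean with positive breakdown point is not $b$-stable for any $b$.

### 5.2 Finite Samples

We now fix $n$ and use the FSBP without threshold. This is the largest $m/n$ such that $|T_n|$ is bounded on $\{z:d_H(x,z)\le m\}$.

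Let $\tau$ be the GPD log-quantile at level $1-q$. In place of consistency, we require that the risk is not systematically underestimated. For $0<\gamma<1$, let $\mathcal T_{b,\gamma}$ be the class of equivariant $b$-stable maps with
$$P_\theta^n(T_n\ge\tau(\theta))\ge\gamma\qquad\text{for all }\theta.$$
The extremal estimator is a tilted version of the shortest-interval statistic of Rousseeuw and Leroy (1988):
$$\mathrm{TS}_m(y)=\min_{1\le j\le m+1}\big\{(1+b)\,y_{(j+n-m-1)}-b\,y_{(j)}\big\}.$$
For a standard exponential sample $E$ of size $n$, put $\pi_m=P(\mathrm{TS}_m(E)\ge\log(1/q))$.

**Theorem 5.2 (Exact EFSBP).** *The FSBP of an equivariant $b$-stable map is the same at all samples, and so equals its EFSBP. Let $0\le m\le(n-1)/2$.*

(a) *If $\pi_m<\gamma$, no member of $\mathcal T_{b,\gamma}$ has EFSBP at least $m/n$.*

(b) *If $\pi_m>\gamma$, then $\mathrm{TS}_m+C\in\mathcal T_{b,\gamma}$ for some constant $C$, and its EFSBP is $m/n$.*

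(c) *We have $\pi_m\le P(\mathrm{Bin}(n,q^{1/(1+b)})>m)$, with equality for $b=0$. As $n\to\infty$, the maximal EFSBP in $\mathcal T_{b,\gamma}$ tends to $\min\{1/2,q^{1/(1+b)}\}$.*

For $b=0$ this is the condition of Wilks (1941) for distribution-free tolerance limits. Knowing the GPD model therefore gives a monotone estimator no additional protection.

### 5.3 Extreme Quantiles

**Theorem 5.3 (Limits of extrapolation).** *Consider the GPD log-quantile at level $1-q$, and fix $b\ge0$.*

(a) *For fixed $\theta=(\beta,\xi)$ and $q\to0$,*
$$V_b(\theta)\sim 2\,\xi^2(1+b)^2\exp\Big(\frac{b}{(1+b)\xi}-1\Big)\,q^{-1/(1+b)}.$$

(b) *Let $q=q_n\to0$, with corresponding targets $\tau_n$. There is a $b$-stable estimator with $T_n-\tau_n(\theta)\to0$ in probability, for each $\xi$ and uniformly in $\beta$, if and only if $n\,q_n^{1/(1+b)}\to\infty$.*

For comparison, the asymptotic variance of the empirical log-quantile is $\sim\xi^2/q$, while the Cramér–Rao bound is of order $\log^2(1/q)$. For every fixed $b$, the efficiency of $b$-stable estimators thus tends to $0$ as $q\to0$. At $b=0$ the optimal variance is $\sim(2/e)\,\xi^2/q$.

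The nearly optimal influence function at $b=0$ is that of the average of roughly the $enq$ largest log-losses. This is the estimator of Weissman (1978) at the largest tail fraction for which it is monotone.

### 5.4 Illustration: OpVar

Take $\lambda=100$ losses per year and $\alpha=99.9\%$, so that $q\approx10^{-5}$. Proposition 5.1 gives the following optimal upward breakdown points.

| | $b=0$ | $b=1$ | $b=2$ | $b=5$ | $b=10$ |
|---|---|---|---|---|---|
| GPD, OpVar | 0.001% | 0.32% | 2.2% | 14.7% | 35.1% |
| Gamma, OpVar | 0.001% | 75.0% | 85.2% | 93.3% | 96.5% |
| GPD, shape | – | 36.8% | 60.7% | 81.9% | 90.5% |

In the GPD model, a breakdown point of $50\%$ requires $b\ge\log_2(1/q)-1\approx15.6$. Every consistent capital estimator with this breakdown point therefore has samples at which raising some losses lowers the capital, with an elasticity above $15$.

## Conclusion

Stability gives a sharp theory of breakdown without groups. It yields the factor $1/2$ for monotone estimators, an exact optimum in every continuous univariate model, and an information bound that can be attained at the same time. For heavy tails it restricts extrapolation severely, so the breakdown point of a capital estimator should be reported together with its stability constant.

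The estimator of Theorem 4.2 comes from a diagonal argument and is not meant for computation. A practical version remains to be found, and so does an extension to multivariate observations.

## Appendix A: Proofs

**Proof of Theorem 3.2.** We treat the upward direction; the downward one follows by reflection.

(a) Assume $\varepsilon_b^+(\theta)<1$. Fix $K$, $\delta>0$, and $M>0$ with $F_\theta(M)\ge1-\delta$. The infimum in (3.1) increases with the threshold. Hence there are $\eta$ and $r$ with
$$\tau(\eta)-br\ge K+bM+2,\qquad d:=d_\theta(\eta,r)\le\varepsilon_b^+(\theta)+\delta.$$
Let $U$ be uniform on $(0,1)$, and let $U'=U-d+F_\eta(-r)$ modulo $1$. Put $X=Q_\theta(U)\sim P_\theta$ and $Y=Q_\eta(U')\sim P_\eta$.

On the event $B=\{d<U\le1-\delta\}$ we have
$$0<U-d=F_\theta(X)-d\le P_\eta([-r,X]).$$
So almost surely on $B$ we have $F_\eta(-r)<U'\le F_\eta(X)$, and therefore $-r\le Y\le X\le M$. Put $Z=X$ on $B$ and $Z=Y$ elsewhere. Then
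$$Y\le Z\le Y+r+M,\qquad P(Z\ne X)\le d+\delta.$$
Take $n$ independent copies. With probability tending to $1$, we have $d_H(X,Z)\le n(\varepsilon_b^+(\theta)+3\delta)$ and, by stability and consistency at $\eta$,
$$T_n(Z)\ge T_n(Y)-b(r+M)\ge\tau(\eta)-1-b(r+M)>K.$$
This proves (a).

(b) We use one-sided versions of the extensions of McShane (1934). Let $\delta_n=n^{-1/3}$, and let $\hat F_y$ be the empirical c.d.f. of $y$. Put
$$A_n=\{y:\ \|\hat F_y-F_\eta\|<\delta_n\text{ and }|S_n(y)-\tau(\eta)|<1\text{ for some }\eta\}.$$
As $F_\eta$ is continuous, so is $y\mapsto\|\hat F_y-F_\eta\|$. Thus $A_n$ is the preimage of an open set under $y\mapsto(y,S_n(y))$, and is Borel. Moreover $P_\theta^n(A_n)\to1$ for each $\theta$. Define
$$\underline S_n(z)=\sup\{S_n(y)-b\|z-y\|:\ y\in A_n,\ y\le z\},$$
$$\overline S_n(z)=\inf\{S_n(y)+b\|z-y\|:\ y\in A_n,\ y\ge z\},$$
with values $-\infty$ and $+\infty$, respectively, for the empty set. Let
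$$T_n=\max\{\underline S_n,\min\{0,\overline S_n\}\}. \tag{A.1}$$
Both envelopes are $b$-stable by the triangle inequality. They are universally measurable, since $\{\underline S_n>c\}$ and $\{\overline S_n<c\}$ are projections of Borel sets. Stability of $S_n$ gives $\underline S_n\le S_n\le\overline S_n$, with equality on $A_n$. Hence $T_n$ is finite, $b$-stable, and equal to $S_n$ on $A_n$.

Fix $\theta$, $\delta>0$, and $M>0$ with $F_\theta(-M)\le\delta$. Let $x$ satisfy $\|\hat F_x-F_\theta\|\le\delta_n$, an event of probability tending to $1$. Suppose that $d_H(x,z)\le m$ and $T_n(z)>K\ge0$. Then $\underline S_n(z)>K$. So there is $y\in A_n$, with an associated $\eta$, such that $y\le z$ and $S_n(y)-b\|z-y\|>K$. With $r=\|z-y\|+M$ we get
$$\tau(\eta)-br>K-1-bM.$$
If $z_i\in[-M,t]$, then $y_i\in[-r,t]$. Hence, for all $t$,
$$P_\eta([-r,t])\ge P_\theta([-M,t])-m/n-4\delta_n\ge F_\theta(t)-\delta-m/n-4\delta_n.$$
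For $K$ large, depending only on $\theta$, $\delta$ and $M$, it follows that
$$m/n\ge d_\theta(\eta,r)-\delta-4\delta_n\ge\varepsilon_b^+(\theta)-2\delta-4\delta_n.$$
This is the required lower bound. For the downward direction, note that $T_n(z)<-K$ implies $\overline S_n(z)<-K$. ∎

**Proof of Corollary 3.3 and Remark 3.4.** For $b=0$ we may let $r\to\infty$ in (3.1). This gives $\varepsilon_0^+\le\limsup_j\sup_t(F_\theta(t)-F_{\eta_j^+}(t))\le1-p$. Reflection gives $\varepsilon_0^-\le p$.

In the setting of the remark, $A_n$ is shift-invariant and both envelopes are equivariant. Replace $0$ in (A.1) by the sample median. Then $T_n>K$ requires that $\underline S_n$ or the median exceeds $K$, and similarly downwards. The matching upper bounds are Theorem 3.2(a) and the classical bound $1/2$ for equivariant estimators. ∎

**Proof of Theorem 4.1.** The testing argument follows Pfanzagl (1970), and the projection is in the spirit of Rieder (2000). We drop the index $\theta$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(P_\theta)$. For $\varphi\in C_c^\infty$, put $D\varphi=-(\varphi f)'/f$. The set
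$$\mathcal C=\{h\cdot\Lambda+D\varphi:\ h\in\mathbb R^p,\ 0\le\varphi\in C_c^\infty,\ h\cdot\nabla\tau-b\|\varphi\|\ge1\}$$
is non-empty and convex, and consists of centered functions. Let $\rho=\inf_{g\in\mathcal C}\|g\|_2$.

*Step 1: $\rho\le V_b^{-1/2}$.* Assume $\rho>0$. Let $g^*$ be the element of minimal norm in the closure of $\mathcal C$, and put $\psi_0=g^*/\rho^2$. Then $\|\psi_0\|_2=1/\rho$, and $\langle\psi_0,g\rangle\ge1$ on $\mathcal C$.

Taking $\varphi=0$ shows that $\mathrm E\psi_0\Lambda=c\nabla\tau$ for some $c\ge1$. Taking $h\cdot\nabla\tau=1+b\|\varphi\|$ gives $c+cb\|\varphi\|+\langle\psi_0,D\varphi\rangle\ge1$. Apply this to large multiples of $\varphi$. For $\psi=\psi_0/c$ we obtain
$$\ell(\varphi):=\langle\psi,D\varphi\rangle\ge-b\|\varphi\|\qquad\text{for all }\varphi\ge0.$$
Here $\ell$ is the distribution $f\psi'$. If $|\varphi|\le1$, and a cutoff function $0\le\chi\le1$ equals $1$ on the support of $\varphi$, then $\chi\pm\varphi\ge0$. This gives $|\ell(\varphi)|\le\ell(\chi)+2b$. So $\ell$ is a Radon measure, and its negative part has mass at most $b$. Thus $\psi$ is admissible in (4.1), and $V_b\le\rho^{-2}$.

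*Step 2: testing.* Fix $g=h\cdot\Lambda+D\varphi\in\mathcal C$. Let $P'_\epsilon$ be the law of $Z=Y+\epsilon\varphi(Y)$, where $Y\sim P_{\theta+\epsilon h}$.

For small $\epsilon$, the map $y\mapsto y+\epsilon\varphi(y)$ is a diffeomorphism. It acts on root densities by a unitary operator $J_\epsilon$, which tends strongly to the identity and satisfies $(J_\epsilon\sqrt f-\sqrt f)/\epsilon\to\frac12(D\varphi)\sqrt f$ in $L_2$. Since
$$J_\epsilon\sqrt{f_{\theta+\epsilon h}}-\sqrt f=J_\epsilon\big(\sqrt{f_{\theta+\epsilon h}}-\sqrt f\big)+\big(J_\epsilon\sqrt f-\sqrt f\big),$$
the path $P'_\epsilon$ is $L_2$-differentiable with score $g$.

Take $t'>t$ and $\epsilon=t'/\sqrt n$. For $n$ independent copies, stability gives
$$\sqrt n\,(T_n(Z)-\tau(\theta))\ge\sqrt n\,(T_n(Y)-\tau(\theta+\epsilon h))+t'+o(1).$$
So the event $\{\sqrt n(T_n-\tau(\theta))>t\}$ has $(P'_\epsilon)^n$-probability at least $1/2-o(1)$.

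Under $P_\theta^n$, the log-likelihood ratio of $(P'_\epsilon)^n$ converges to $N(-t'^2\|g\|_2^2/2,\ t'^2\|g\|_2^2)$ (van der Vaart 1998, Lemma 25.14). By the Neyman–Pearson lemma, the event has $P_\theta^n$-probability at least $\Phi(-t'\|g\|_2)-o(1)$. Let $t'\downarrow t$ and $\|g\|_2\to\rho$. For the other sign, use $-\epsilon$. ∎

**Proof of Theorem 4.2.** It suffices to construct a Borel $b$-stable $S$ with the stated limit law. Theorem 3.2(b) then gives $T$, and contiguity shows that $T$ has the same limit law.

Let $\mathcal U_k=\{j2^{-k}:0<j<2^k\}$ and $\mathcal W_k=\{w\in\mathbb R^{\mathcal U_k}:\sum_u w_u^-\le b\}$. Padding with zeros gives $\mathcal W_k\subset\mathcal W_{k+1}$. Put
$$A_\theta w=\sum_u w_uv_\theta(u),\qquad \psi_{\theta,w}(y)=\sum_u w_u\,\frac{u-\mathbf 1\{y\le Q_\theta(u)\}}{f_\theta(Q_\theta(u))}.$$
Then $\mathrm E_\theta\psi_{\theta,w}\Lambda_\theta=A_\theta w$ and $\int f_\theta\,d\psi_{\theta,w}^-=\sum_u w_u^-$. Consider the quadratic program
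$$V^k(\theta)=\min\{\mathrm E_\theta\psi_{\theta,w}^2:\ w\in\mathcal W_k,\ A_\theta w=\nabla\tau(\theta)\}. \tag{A.2}$$
Fix a compact set $\Theta_0\subset\Theta$.

*Step 1: for large $k$, (A.2) has a unique solution $w(\theta)$, continuous on $\Theta_0$.* We claim that $\nabla\tau(\theta)$ is an interior point of the convex set $\bigcup_kA_\theta\mathcal W_k$. Otherwise some $h\ne0$ satisfies $h\cdot\nabla\tau\le h\cdot A_\theta w$ for all $w\in\bigcup_k\mathcal W_k$. Large positive weights then force $h\cdot v_\theta\ge0$. A single weight $-b$ gives $h\cdot\nabla\tau\le-b\|h\cdot v_\theta\|$, contradicting (C2).

So there are $p+1$ vectors in some $\mathcal W_k$ whose images span a simplex with $\nabla\tau(\theta)$ in its interior. This persists near $\theta$, so one $k$ serves all of $\Theta_0$.

The simplex also gives a *correction*. Suppose that $\theta_j\to\theta$, that $w_j\in\bigcup_k\mathcal W_k$, and that $e_j=A_{\theta_j}w_j-\nabla\tau(\theta_j)\to0$. Mixing $w_j$ with a fraction $|e_j|^{1/2}$ of a suitable convex combination of the $p+1$ vectors makes the constraint exact for large $j$.

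The quadratic form in (A.2) is positive definite and continuous in $\theta$, so $w(\theta)$ exists and is unique. If $\theta_j\to\theta$, correcting $w(\theta)$ gives $\limsup_jV^k(\theta_j)\le V^k(\theta)$. Hence $w(\theta_j)$ is bounded, and each of its cluster points solves (A.2) at $\theta$. This proves continuity.

*Step 2: $V^k(\theta)\downarrow V_b(\theta)$.* Clearly $V^k\ge V_b$, so $V_b<\infty$. Let $\psi$ be admissible in (4.1) and right continuous. Since $\int dF_\theta/(1-F_\theta)=\infty$, we have $\liminf_{R\to\infty}\psi(R)^2(1-F_\theta(R))=0$, and similarly on the left. We may therefore freeze $\psi$ outside a compact interval $I$, with arbitrarily small $L_2$ error and without increasing $\int f_\theta\,d\psi^-$.

Next, move the mass of $d\psi$ in each cell between consecutive grid points $Q_\theta(u)$ to the right endpoint of that cell. The resulting step functions converge boundedly and almost everywhere to the frozen $\psi$. After centering, they have the form $\psi_{\theta,w}$.

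As $f_\theta$ is continuous and positive, and the mesh on $I$ tends to $0$, we have $\sum_u w_u^-\le(1+o(1))b$. Divide $w$ by this factor $1+o(1)$. We obtain $w_j\in\bigcup_k\mathcal W_k$ such that $\psi_{\theta,w_j}$ tends to the original $\psi$ in $L_2$. In particular $A_\theta w_j\to\nabla\tau(\theta)$, and the correction gives $\lim_kV^k\le\mathrm E_\theta\psi^2$.

*Step 3: separation.* Put $x(\theta)=(Q_\theta(u))_{u\in\mathcal U_k}$ and
$$\Delta_k(\theta,\eta)=\max_u\big(x_u(\eta)-x_u(\theta)\big)_++\big(\tau(\theta)-\tau(\eta)+b\|x(\theta)-x(\eta)\|\big)_+.$$
We claim that for large $k$ there is $c>0$ with
$$\Delta_k(\theta,\eta)\ge c\,|\theta-\eta|\qquad\text{for all }\theta,\eta\in\Theta_0. \tag{A.3}$$
Since $\Delta_k$ increases with $k$, failure would give $\theta_k\ne\eta_k$ with $\Delta_k(\theta_k,\eta_k)\le|\theta_k-\eta_k|/k$. Pass to a subsequence along which $\theta_k\to\theta$, $\eta_k\to\eta$ and $(\theta_k-\eta_k)/|\theta_k-\eta_k|\to h$.

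If $\theta\ne\eta$, taking limits at each dyadic $u$ gives $Q_\eta\le Q_\theta$ and $\tau(\theta)+b\|Q_\theta-Q_\eta\|\le\tau(\eta)$. This contradicts (C1). If $\theta=\eta$, divide by $|\theta_k-\eta_k|$ first. We get $h\cdot v_\theta\ge0$ and $h\cdot\nabla\tau+b\|h\cdot v_\theta\|\le0$, contradicting (C2).

*Step 4: an estimator for $\Theta_0$.* Fix a large $k$, and let $\delta_n=n^{-1/3}$. For $\eta\in\Theta_0$, define
$$L_\eta(x)=\tau(\eta)+w(\eta)\cdot(x-x(\eta)),$$
$$M_\eta(x)=\begin{cases}\tau(\eta)+\delta_n-b\|x-x(\eta)\|&\text{if }x\ge x(\eta)-\delta_n,\\-\infty&\text{otherwise.}\end{cases}$$
Both maps are $b$-stable. With $\hat x$ the vector of sample quantiles at the levels $\mathcal U_k$, put
$$S_n^{\Theta_0,k}=\max\Big\{\min_{\Theta_0}\tau-1,\ \sup_{\eta\in\Theta_0}\min\{L_\eta(\hat x),M_\eta(\hat x)\}\Big\}.$$
This map is finite and $b$-stable. It is upper semicontinuous, hence Borel.

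Let $\theta_n\to\theta$ in $\Theta_0$, and put $e_n=\hat x-x(\theta_n)$. Write the observations as $Q_{\theta_n}(U_i)$. The central limit theorem for uniform sample quantiles shows that $\sqrt n\,e_n$ is tight and that $\sqrt n\,w(\theta)\cdot e_n\Rightarrow N(0,V^k(\theta))$. So with probability tending to $1$,
$$\|e_n\|\le\delta_n\qquad\text{and}\qquad b\|e_n\|+|w(\theta_n)\cdot e_n|\le\delta_n.$$
On this event $M_{\theta_n}(\hat x)\ge L_{\theta_n}(\hat x)\ge\tau(\theta_n)-\delta_n$. Hence only those $\eta$ with $M_\eta(\hat x)\ge\tau(\theta_n)-\delta_n$ matter in the supremum. They satisfy $\Delta_k(\theta_n,\eta)\le2\delta_n+3\delta_n$, and so $|\eta-\theta_n|\le5\delta_n/c$ by (A.3).

Since $A_\eta w(\eta)=\nabla\tau(\eta)$, Taylor's formula gives, uniformly over these $\eta$,
$$L_\eta(\hat x)=\tau(\theta_n)+w(\eta)\cdot e_n+O(\delta_n^2).$$
The estimator lies between $L_{\theta_n}(\hat x)$ and the supremum of these values. By continuity of $w$,
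$$S_n^{\Theta_0,k}=\tau(\theta_n)+w(\theta)\cdot e_n+o_P(n^{-1/2}).$$

*Step 5: diagonalization.* Choose increasing compact sets $\Theta_j$ whose interiors cover $\Theta$, and choose $k_j\to\infty$ large enough for $\Theta_j$. Fix $j$. By Step 4 and compactness, the Prokhorov distance between the $P_\theta^n$-law of $\sqrt n(S_n^{\Theta_j,k_j}-\tau(\theta))$ and $N(0,V^{k_j}(\theta))$ tends to $0$ uniformly on $\Theta_j$. The oscillation of $V^{k_j}$ over distances at most $\delta_n$ in $\Theta_j$ also tends to $0$.

Let $j=j(n)\to\infty$ so slowly that both quantities still tend to $0$, and put $S_n=S_n^{\Theta_j,k_j}$. Step 2 gives the stated limit law. ∎

**Proof of Proposition 5.1.** We use two properties, each for every fixed $u\in(0,1)$.

(i) $Q_\xi(u)/\sigma\to G(u)$ and $t(\xi)/\sigma\to\zeta$ as $\sigma\to\infty$.

(ii) $Q_\xi(u)-Q_\xi(1/2)$ and $t(\xi)-\kappa Q_\xi(1/2)$ are bounded when $\sigma$ is bounded.

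For the explicit families, these are read off from the formulas for $Q_\xi$ and from the log-means $\log\Gamma(1+\sigma)$ (Weibull) and $\sigma^2/2$ (lognormal). A Gamma loss $X$ with $\beta=1$ has mean $\xi$ and satisfies $e^{-x}x^\xi\le\Gamma(1+\xi)P(X\le x)\le x^\xi$. So $X^\xi$ becomes uniform as $\xi\to0$, while $X/\xi\to1$ in probability as $\xi\to\infty$. This gives (i) and (ii).

For OpVar, the sum of $N$ losses lies between their maximum and $N$ times their maximum. The maximum is at most $\exp Q_\xi(1-q')$ with probability $e^{-\lambda q'}$. Given $q'<q$, choose $k\ge1$ with $P(N>k)\le e^{-\lambda q'}-\alpha$. Then
$$Q_\xi(1-q)\le t(\xi)\le Q_\xi(1-q')+\log k,$$
which gives (i) and (ii).

For quantile, OpVar and mean, the empirical plug-in estimators are monotone and consistent. For the GPD shape, use the estimator $S$ from the proof of Theorem 4.2.

Let $\nu$ be the supremum in (5.1), and put
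$$H(\xi)=t(\xi)-(\kappa+b)Q_\xi(u_2)+bQ_\xi(u_1).$$

*Upper bound.* Take $u_1<u_2$ admissible in (5.1), and $M>0$ with $F_\theta(-M)\le\delta$. Let $\eta$ have shape $\xi'$, with its scale chosen so that $Q_\eta(u_2)=-M$. Put $r=-Q_\eta(u_1)$. Then $d_\theta(\eta,r)\le\max\{\delta,1-(u_2-u_1)\}$. By (i),
$$\tau(\eta)-br=H(\xi')-(\kappa+b)M\to\infty\qquad\text{as }\sigma(\xi')\to\infty.$$
Hence $\varepsilon_b^+\le1-\nu$.

*Lower bound.* Suppose that $\tau(\eta_j)-br_j\to\infty$ and $d_\theta(\eta_j,r_j)\le\varepsilon<1-\nu$. For large $M$ we have $P_{\eta_j}([-r_j,M])\ge F_\theta(M)-\varepsilon>\nu$. Along a subsequence, there are thus fixed $0<u_1<u_2<1$ with $u_2-u_1>\nu$ and
$$-r_j\le Q_{\eta_j}(u_1)\le Q_{\eta_j}(u_2)\le M.$$
It follows that $\tau(\eta_j)-br_j\le H(\xi_j)+(\kappa+b)M$, so $H(\xi_j)\to\infty$. By (ii), $\sigma_j\to\infty$. By (i), $(\kappa+b)G(u_2)-bG(u_1)\le\zeta$. Lowering $u_2$ slightly makes this inequality strict, which contradicts the definition of $\nu$.

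Reflection gives the formula for $\varepsilon_b^-$.

*The table.* For the GPD, put $s=G(u_1)$ and $l=G(u_2)-G(u_1)$, so that $u_2-u_1=e^{-s}(1-e^{-l})$.

- For the quantile, the upward constraint is $s+(1+b)l<\log(1/q)$. The supremum is $1-q^{1/(1+b)}$.
- The downward constraint is $s-bl>\log(1/q)$. The supremum is $q\sup_le^{-bl}(1-e^{-l})=qc_b$.
- For the shape, the upward constraint is $bl<1$, and the downward constraint cannot be met.

The limit $G$ of the Gamma family is the reflection of that of the GPD, and its mean corresponds to $q=0$. The last two rows are immediate. ∎

**Proof of Theorem 5.2.** If the same coordinates of $x$ and $x'$ are replaced by the same values, the results are within distance $\|x-x'\|$. By (2.2), the FSBP therefore does not depend on the sample.

We have
$$\mathrm{TS}_m(y)=\min_{|I|=n-m}\Big\{(1+b)\max_{i\in I}y_i-b\min_{i\in I}y_i\Big\}\ge y_{(n-m)}.$$
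So $\mathrm{TS}_m$ is $b$-stable, equivariant and positively homogeneous. After $m$ replacements it is bounded above, by taking $I$ among the untouched indices. It is bounded below because $n-m>m$. With $m+1$ replacements it diverges. Its FSBP is thus $m/n$.

Put $s_q=\log(1/q)$. A GPD sample of log-losses can be written as
$$Y_i=\tau(\theta)+\xi(E_i-s_q)+\log\frac{1-e^{-\xi E_i}}{1-e^{-\xi s_q}}.$$
The last term is at most $|\log(E_i/s_q)|$ in absolute value, since $1-e^{-x}$ increases and $(1-e^{-x})/x$ decreases. By (2.2), for all $\theta$,
$$\big|\mathrm{TS}_m(Y)-\tau(\theta)-\xi(\mathrm{TS}_m(E)-s_q)\big|\le R:=(1+2b)\max_i|\log(E_i/s_q)|. \tag{A.4}$$

(a) Let $T_n\in\mathcal T_{b,\gamma}$ have FSBP at least $m/n$, so that $C=\sup\{T_n(z):d_H(z,0)\le m\}<\infty$. Given $y$ and $I$, raise the coordinates in $I$ to $\max_Iy_i$. Stability and equivariance give
$$T_n(y)\le C+\max_Iy_i+b\big(\max_Iy_i-\min_Iy_i\big).$$
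Hence $T_n\le C+\mathrm{TS}_m$. By (A.4), $\gamma\le P(\mathrm{TS}_m(E)\ge s_q-(C+R)/\xi)$. As $\xi\to\infty$, the right side tends to $\pi_m$.

(b) By (A.4), $P_\theta^n(\mathrm{TS}_m+C\ge\tau(\theta))\ge\pi_m-P(R>C)$. This exceeds $\gamma$ for large $C$.

(c) We have $\mathrm{TS}_m(E)\le(1+b)E_{(n-m)}$, with equality for $b=0$. This gives the binomial bound.

An interval of length $l$ has exponential probability at most $1-e^{-l}$. If $m/n\to\varepsilon\in(0,1)$, the Glivenko–Cantelli theorem therefore shows that every interval containing $n-m$ of the $E_i$ has length at least $\log(1/\varepsilon)-o_P(1)$. Together with the preceding inequality, this gives $\mathrm{TS}_m(E)\to(1+b)\log(1/\varepsilon)$ in probability. The limit now follows from (a), (b) and the classical bound $\lfloor(n-1)/2\rfloor/n$ for equivariant maps (Donoho and Huber 1983). ∎

**Proof of Theorem 5.3.** Put $a=1+b$ and $s_q=\log(1/q)$. We regard $Q=Q_\theta$ as a function of $s=-\log(1-u)$, and set
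$$\omega(s)=Q'(s)=\frac{\xi}{1-e^{-\xi s}},\qquad g(s)=\frac{s}{1-e^{-\xi s}}.$$
Then $\partial_\xi Q=g-1/\xi$. The function $g$ increases from $g(0+)=1/\xi$. It satisfies $s\le g(s)\le s+1/\xi$, and $g(s)-s\to0$ as $s\to\infty$.

(a) Let $s_0=(s_q+b/\xi)/a-1$. We must show that $V_b\sim2a^2\xi^2e^{s_0}$.

*Lower bound.* By Step 2 in the proof of Theorem 4.2, it suffices to consider finitely many weights $w_j$, at points $r_j$, with
$$\sum_jw_j=1,\qquad\sum_jw_jg(r_j)=g(s_q),\qquad\sum_jw_j^-\le b.$$
For a standard exponential $E$, the covariance of $e^s\mathbf 1\{E>s\}$ and $e^t\mathbf 1\{E>t\}$ is $e^{\min(s,t)}-1$. Hence
$$\mathrm E\psi_{\theta,w}^2=\int_0^\infty e^sW(s)^2\,ds,\qquad W(s)=\sum_{r_j\ge s}w_j\omega(r_j).$$
Put $N(s)=\int_0^s(1-e^{t-s_0})_+\,dt$ and $\chi(s)=(s-N(s))/\xi$. Then $\int_0^\infty\chi'(s)^2e^{-s}ds\le2\xi^{-2}e^{-s_0}$. Moreover $\omega\chi=g-R$, where $R(s)=N(s)/(1-e^{-\xi s})$.

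We bound $R$ as $s_0\to\infty$. For $s\le s_0/2$,
$$(1-e^{-s_0/2})/\xi\le R(s)\le s_0/2+1/\xi.$$
For $s\ge s_0/2$,
$$N(s_0/2)\le R(s)\le(s_0-1+e^{-s_0})/(1-e^{-\xi s_0/2}).$$
So $\inf R\ge1/\xi-o(1)$ and $\sup R\le s_0-1+o(1)$. Uniformly in $w$, it follows that
$$\int_0^\infty\chi'W\,ds=\sum_jw_j(g-R)(r_j)\ge s_q-a\sup R+b\inf R\ge2a-o(1).$$
The Cauchy–Schwarz inequality gives $\mathrm E\psi_{\theta,w}^2\ge(2-o(1))a^2\xi^2e^{s_0}$.

*Upper bound.* Let $s_1=1/s_q$. Choose $s_*$ such that
$$a\,\mathrm Eg(s_*+E)-b\,g(s_1)=g(s_q).$$
Then $s_*=s_0+o(1)$. With $Y=Q(E)$, let $\psi$ be the centered version of
$$a\,e^{s_*}\big(Y-Q(s_*)\big)_+-b\,\omega(s_1)e^{s_1}\mathbf 1\{Y>Q(s_1)\}.$$
In the variable $s$, the measure $w=f_\theta\,d\psi$ has mass $-b$ at $s_1$ and density $ae^{s_*-s}$ on $(s_*,\infty)$. The score is $O(1+s)$, so Fubini's theorem gives $\mathrm E\psi\Lambda_\theta=\int v_\theta\,dw=\nabla\tau$. Thus $\psi$ is admissible.

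Its first term has second moment $(2+o(1))a^2\xi^2e^{s_*}$. Its second term has variance $O(s_q)=o(e^{s_0})$. This proves (a).

(b) *Necessity.* Suppose that $nq_n^{1/a}$ is bounded along a subsequence. We compare the shapes $1$ and $2$. The difference
$$\Delta(s)=Q_2(s)-Q_1(s)=\log\big((e^s+1)/2\big)$$
increases from $0$ and lies between $s-\log2$ and $s$. Put $s'=(s_q-2)/a$, and let
$$X_i=Q_1(E_i),\qquad Y_i=Q_2(E_i)-\Delta(s').$$
These are GPD samples, and their targets satisfy $\tau_Y-\tau_X=\Delta(s_q)-\Delta(s')$.

Since $ne^{-s'}$ is bounded, the event $\{\max_iE_i\le s'\}$ has probability bounded away from $0$. On this event $Y\le X\le Y+\Delta(s')$, so stability gives
$$(T_n(X)-\tau_X)-(T_n(Y)-\tau_Y)\ge\Delta(s_q)-a\Delta(s')\ge2-\log2.$$
Hence the two errors cannot both tend to $0$ in probability.

*Sufficiency.* Write $\hat Y(s)=Y_{(\lceil n(1-e^{-s})\rceil)}$. Let $s_1=n^{-1/2}$, and let $C_n\to\infty$ so slowly that $nq_n^{1/a}e^{-C_n}\to\infty$. Put
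$$T_n=\inf_{0<c\le C_n}\Big\{a\,\hat Y\big((s_q+bc)/a\big)-b\,\hat Y(s_1)+b\log(s_1/c)-b\Big\}.$$
This estimator is equivariant and $b$-stable, so the law of its error does not depend on $\beta$.

We have $\hat Y(s)=Q(\hat E(s))$, where $\hat E$ is defined like $\hat Y$. Represent $E_{(j)}$ as $\sum_{i\le j}Z_i/(n-i+1)$ with independent standard exponentials $Z_i$. Kolmogorov's inequality shows that $\hat E(s)-s\to0$ in probability, uniformly for $0<s\le s_q/a+C_n$. Also $\hat E(s_1)/s_1\to1$ in probability.

Now $Q(s)=\log(\beta/\xi)+\xi s+o(1)$ as $s\to\infty$, and $Q(s)=\log(\beta s)+o(1)$ as $s\to0$. So the term in braces equals
$$\tau_n(\theta)+b\big(\xi c-\log(\xi c)-1\big)+o_P(1),$$
uniformly in $c$. The middle term has minimum $0$, attained at $c=1/\xi$. ∎
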